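# Fixed-Time ISS by Feedback for Linearly Controllable Polynomial Plants in Discrete Time: An Exact Rank Test and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when feedback can make a discrete-time polynomial plant fixed-time input-to-state stable (FxT-ISS) under actuator errors with a known bound. For plants with $n$ states, a controllable linearization and exact state measurements, a rank test with at most $n$ steps gives a dichotomy. If the test fails, no causal controller can bring all initial states even into a bounded set in a fixed time, however small the errors are. If it succeeds, then for every error bound a static, possibly discontinuous, feedback achieves FxT-ISS with horizon $3n$ and a linear gain. Small process disturbances are also allowed. When the test succeeds and there is one input, a polynomial feedback achieves horizon $n$ with no bound on the disturbances. With two inputs, the problem without such a bound is undecidable. Finally, if the measurement and the update of every state also carry additive noise, then linear static feedback succeeds whenever any controller does.

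## I. INTRODUCTION

Fixed-time stability requires exact convergence within a time that does not depend on the initial state. In continuous time, it is supported by general methods of feedback design [1], [2]. Its discrete-time counterpart is deadbeat behavior, which usually rests on exact cancellations. It is therefore natural to ask for input-to-state stability [3] as well. The resulting property, FxT-ISS, says that after a fixed number of steps the state is bounded in terms of the disturbance alone.

Rubaiyat and Poveda recently gave Lyapunov and small-gain certificates for this property [4], [5]. Their theorems apply to a given closed loop, and they leave open which plants admit such a loop. For linear plants, the answer follows from classical deadbeat theory [6], as in [5, Example 2]. Recent work treats delays [7] and characterizes nominal fixed-time stabilizability of switched linear plants [8]. For nonlinear plants, nominal deadbeat controllers have been constructed by iterating sets [9]. For polynomial plants, Nešić and Mareels [10] test nominal deadbeat controllability by quantifier elimination. These nonlinear results do not settle the question, since a plant can have a global analytic deadbeat feedback and yet admit no FxT-ISS controller (Example 1).

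This paper answers the question for polynomial plants with a controllable linearization, subject to actuator errors with a known bound and to small process disturbances. It makes two main contributions. First, we give a necessary and sufficient condition that uses only differentiation, substitution and Gaussian elimination (Theorem 1). Necessity holds against every causal controller, including discontinuous and time-varying ones with unlimited memory. Sufficiency is constructive. The idea is that a polynomial which stays bounded under all small input errors has bounded input derivatives. Propagating this fact backward in time produces algebras of functions that every successful controller must keep bounded, and the structure of these algebras supplies a feedback.

Second, we determine what changes under stronger robustness requirements. With one input, the disturbance bounds can be removed, and a polynomial feedback is time-optimal (Theorem 2). With two inputs, removing the bounds makes the problem undecidable (Theorem 3), so Theorem 1 cannot be extended to that case by any effective test. With additive noise in all sensors, actuators and state equations, nonlinear controllers can achieve FxT-ISS only where a linear one already does (Theorem 4).

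Section II fixes the setting. Sections III and IV state the results, Section V proves them, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

The Euclidean norm is $|\cdot|$ and the closed unit ball is $\mathbb B$. For a sequence $d$, let $\|d\|_j:=\max_{0\le i<j}|d(i)|$, with $\|d\|_0:=0$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. We write $\mathbb R[x]$ for the real polynomials in $x$, and $\mathbb K:=\mathbb R(x)$ for the rational functions. Subalgebras always contain $\mathbb R$. The Jacobian of $h$ with respect to $z$ is $\partial_zh$, so gradients are rows.

### B. Plants, Controllers, and Stability Notions

We consider plants

$$x^+=f(x,v,w),\qquad v=u+e, \tag{1}$$

where $f$ is polynomial, $x\in\mathbb R^n$ is the state, $u\in\mathbb R^m$ is the control, $e\in\mathbb R^m$ is the actuator error, and $w\in\mathbb R^p$ is a process disturbance. The case $p=0$ is allowed. We write $d:=(e,w)$.

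A *controller* is a sequence of arbitrary maps
$$u(j)=\mu_j\big(x(0),d(0),\dots,d(j-1)\big).$$
This includes every causal state feedback, static or dynamic.

**Definition 1.** A controller renders the origin *FxT-ISS on $\mathcal D$ with horizon $M$* if there are $\alpha,\gamma\in\mathcal K_\infty$ such that, for all $x(0)\in\mathbb R^n$ and all disturbances with values in $\mathcal D$,
$$|x(j)|\le\max\{\alpha(|x(0)|),\gamma(\|d\|_j)\}\quad(j<M),\qquad |x(j)|\le\gamma(\|d\|_j)\quad(j\ge M).$$

When $\mathcal D$ is the whole space, we speak of *unrestricted* FxT-ISS. This is the estimate of [5, Definition 1] for the origin. Our necessary conditions use only the following weaker property.

**Definition 2.** A controller achieves *fixed-time boundedness with horizon $M$* if there are $\varepsilon,R>0$ such that $|x(M)|\le R$ for all $x(0)\in\mathbb R^n$ and all $d$ with $\|d\|_M\le\varepsilon$.

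FxT-ISS on any neighborhood of $d=0$ implies fixed-time boundedness with the same horizon.

## III. NECESSARY AND SUFFICIENT CONDITIONS FOR FXT-ISS STABILIZATION

### A. A Rank Test

**Assumption 1.** We have $f(0,0,0)=0$, and the pair $A:=\partial_xf(0,0,0)$, $B:=\partial_vf(0,0,0)$ is controllable.

**Definition 3.** Let $\Omega_0:=\mathbb K^{1\times n}$. Given $\Omega_k$, choose a polynomial matrix $W_k(x)$ whose rows span $\Omega_k$ over $\mathbb K$, and expand in monomials of $(v,w)$:

$$W_k(f)\,[\,\partial_xf\ \ \partial_vf\,]=\sum_{a,b}T_{ab}(x)\,v^aw^b. \tag{2}$$

Let $\Theta_k\subset\mathbb K^{1\times(n+m)}$ be the $\mathbb K$-span of the rows of all the $T_{ab}$, and set

$$\Omega_{k+1}:=\{\lambda\in\mathbb K^{1\times n}:[\,\lambda\ \ 0\,]\in\Theta_k\}. \tag{3}$$

Lemma 2 shows that, under Assumption 1, these spaces do not depend on the choice of $W_k$. They decrease with $k$ and are constant for $k\ge n$. The following is our main result. The proofs are collected in Section V.

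**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) Some controller achieves fixed-time boundedness.*

*(b) $\Omega_n=\{0\}$.*

*(c) There is $\kappa\in\mathbb K^m$ such that the $n$-step transition map of $x^+=f(x,\kappa(x)+e,w)$, as a rational map, is independent of the initial state.*

*(d) For every $\Delta>0$ there are $\varepsilon>0$ and a locally bounded, possibly discontinuous, static feedback $u=\mu(x)$ that renders the origin FxT-ISS on $\{|e|\le\Delta,\ |w|\le\varepsilon\}$, with horizon $3n$ and a linear gain $\gamma$.*

*In this case, the least possible horizon in (a) is $N:=\min\{k:\Omega_k=\{0\}\}\le n$.*

In particular, if some level of actuator error can be tolerated, then so can every prescribed level. When the test fails, the obstruction is also present under random noise.

**Proposition 1.** *Suppose that Assumption 1 holds, that $\Omega_M\ne\{0\}$, and that the $d(j)$ are i.i.d. with a density on $\mathbb R^{m+p}$. There is a nonconstant polynomial $P$ with the following property. For all $R,\delta>0$ there is $C$ such that, under every measurable controller,*
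$$|P(x(0))|>C\quad\Longrightarrow\quad \Pr(|x(M)|\le R)<\delta .$$

### B. Connections with Deadbeat Control and Flatness

For a linear plant, (3) becomes $\Omega_{k+1}=\{\lambda A:\lambda\in\Omega_k,\ \lambda B=0\}$. This is the dual of the classical deadbeat recursion [6], [8]. The certificates of [4], [5] imply FxT-ISS. Hence, when $\Omega_n\neq\{0\}$, no feedback can produce a closed loop to which they apply.

Condition (c) also has a geometric meaning. For $w=0$ and away from poles, it expresses $x$ and $v$ through present and past values of $v-\kappa(x)$. Thus $v-\kappa(x)$ is, generically, a backward-flat output. Kolar, Schrotshamer and Schöberl [11] characterize local backward-flatness by a sequence of codistributions, which is the closest earlier construction to Definition 3. They first intersect with $\operatorname{span}\{dx\}$ and then close under input derivatives. Definition 3 performs these operations in the opposite order. Example 1 shows that the resulting condition is strictly stronger.

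### C. Examples

**Example 1 (An arbitrarily weak coupling).** Consider
$$x_1^+=x_1+\phi(x_2),\qquad x_2^+=v,\qquad \phi(s)=s+as^3,\quad a\ge0.$$
This plant is globally feedback linearizable, and the analytic feedback $u=\phi^{-1}(-x_1-\phi(x_2))$ is deadbeat in two steps. The space $\Omega_1$ is spanned by $[\,1\ \ \phi'(x_2)\,]$, and the next expansion (2) is
$$[\,1\ \ \phi'(x_2)\ \ 1\,]+v^2\,[\,0\ \ 0\ \ 3a\,].$$
For $a=0$ we get $\Omega_2=\{0\}$. For every $a>0$ we get $\Omega_2=\Omega_1$, so no controller achieves fixed-time boundedness. □

**Example 2 (Dependence on the discretization).** Let $\dot x_1=x_2$ and $\dot x_2=\phi(x_1)+v$, where $\phi$ is a polynomial of degree at least two with $\phi(0)=0$. Fix a step $h>0$ with $h^2\phi'(0)\ne4$, and use the coordinates $a=x_1$, $b=x_1+hx_2$. Euler's model is $a^+=b$, $b^+=2b-a+h^2(\phi(a)+v)$. It satisfies (c) with $\kappa=(a-2b)/h^2-\phi(a)$.

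With $\tau=h^2/2$, Heun's second-order model is
$$a^+=b+\tau(\phi(a)+v),\qquad b^+=3a^++P,\qquad P:=\tau(\phi(b)-\phi(a))-a-b.$$
The gradients of $a^+$ and $b^+$ do not depend on $v$ and form a basis of $\Theta_0$. The gradient of $P$ spans $\Omega_1$. The next row in (2) combines the two basis vectors with the coefficients $-1-\tau\phi'(a^+)$ and $-1+\tau\phi'(b^+)$. Their ratio is nonconstant, and its limit as $v\to\infty$ is a real number independent of $(a,b)$. The ratio therefore depends on $v$. Hence $\Theta_1=\Theta_0$, and the test fails. □

**Example 3 (A pole through the origin).** For $x_1^+=v_1$, $x_2^+=x_2+v_1+x_1v_2$, we find $\Omega_1=\operatorname{span}\{[\,1\ \ 0\,]\}$ and $\Omega_2=\{0\}$. The feedback $\kappa=(0,-x_2/x_1)$ satisfies (c), but it steers the nominal plant onto its own pole. If instead $u_1(0)=\Delta+1$, then $1\le x_1(1)\le2\Delta+1$, and $u(1)=\kappa(x(1))$ makes $x(2)$ bounded. The proof of (d) shows that such offsets always exist. □

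## IV. UNRESTRICTED DISTURBANCES AND MEASUREMENT NOISE

### A. Plants with One Input

With one input there are no poles, and the test returns the feedback.

**Theorem 2.** *Suppose that Assumption 1 holds, $m=1$, and $\Omega_n=\{0\}$. Then $N=n$, and $\Theta_{n-1}$ is spanned by $[\,-\partial_x\kappa\ \ 1\,]$ for a unique polynomial $\kappa$ with $\kappa(0)=0$. Moreover:*

*(a) The feedback $u=\kappa(x)$ achieves unrestricted FxT-ISS with horizon $n$.*

*(b) Every controller that achieves fixed-time boundedness with horizon $n$ satisfies $\sup_{x(0)}|u(0)-\kappa(x(0))|<\infty$.*

*(c) For $w=0$, the plant is static feedback linearizable near the origin.*

### B. Plants with Two Inputs

The bound $\Delta$ in Theorem 1(d) cannot be removed in general, and no other algorithm decides when it can.

**Theorem 3.** *Consider plants (1) of arbitrary dimension $n$ with rational coefficients, $m=2$ and $p=0$, that satisfy Assumption 1 and $\Omega_n=\{0\}$. It is undecidable whether such a plant admits a controller that achieves unrestricted FxT-ISS.*

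### C. Noise in Every Channel

Now consider

$$x^+=f(x,u+e)+w,\qquad y=x+\nu, \tag{4}$$

with $d=(e,w,\nu)$ and $w,\nu\in\mathbb R^n$. Controllers are now arbitrary maps $u(j)=\mu_j(y(0),\dots,y(j))$. Set $E_0:=\mathbb R^{1\times n}$ and
$$H_k:=\operatorname{span}_{\mathbb R}\{\lambda\,\partial_{(x,v)}f(x,v):\lambda\in E_k,\ (x,v)\in\mathbb R^{n+m}\},\qquad E_{k+1}:=\{\lambda:[\,\lambda\ \ 0\,]\in H_k\}.$$

**Theorem 4.** *Let $f$ be any polynomial map with $f(0,0)=0$. For the plant (4), the following are equivalent.*

*(a) Some controller achieves fixed-time boundedness.*

*(b) $E_n=\{0\}$.*

*(c) A linear feedback $u=Ky$ achieves unrestricted FxT-ISS.*

*In this case, the least possible horizon in both (a) and (c) is $\min\{k:E_k=\{0\}\}$.*

## V. PROOFS

Assumption 1 is in force in Sections V-A to V-D. It implies that $[\,A\ \ B\,]$ has rank $n$. Hence the image of $f(\cdot,\cdot,0)$ has nonempty interior, and

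$$c\in\mathbb R[x]\setminus\{0\}\quad\Longrightarrow\quad c(f(x,v,0))\not\equiv0. \tag{5}$$

### A. Two Algebraic Lemmas

The first lemma is a form of the local slice construction for locally nilpotent derivations [12]. It does not involve the plant.

**Lemma 1.** *Let $\mathcal Q\subset\mathbb R[x,v]$ be a subalgebra closed under all $\partial/\partial v_i$. Let $\mathcal P:=\mathcal Q\cap\mathbb R[x]$, let $\mathbb F$ be its field of fractions, and let $\tilde{\mathcal Q}:=\{Q/c:Q\in\mathcal Q,\ c\in\mathcal P\setminus\{0\}\}$. The $v$-gradients of the elements of $\tilde{\mathcal Q}$ that are affine in $v$ form a subspace of $\mathbb F^{1\times m}$. If $s_1,\dots,s_r$ are such elements whose gradients form a basis of it, then $\tilde{\mathcal Q}=\mathbb F[s_1,\dots,s_r]$.*

*Proof.* The $\mathbb F$-algebra $\tilde{\mathcal Q}$ is closed under the $\partial/\partial v_i$, and $\tilde{\mathcal Q}\cap\mathbb K=\mathbb F$. This gives the first claim.

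Complete the gradients of the $s_i$ to a basis of $\mathbb F^{1\times m}$, and let $t_1,\dots,t_{m-r}$ be the linear forms in $v$ given by the added rows. Then $\mathbb K[v]=\mathbb K[s,t]$. The derivatives with respect to $s_i$ and $t_i$ are $\mathbb F$-linear combinations of the derivatives with respect to $v$, so they preserve $\tilde{\mathcal Q}$.

We show by induction on the degree in $v$ that each $Q\in\tilde{\mathcal Q}$ lies in $\mathbb F[s]$. Degree zero is clear. In higher degree, all first derivatives of $Q$ in $(s,t)$ lie in $\mathbb F[s]$ by induction. So every nonconstant monomial of $Q$ has its coefficient in $\mathbb F$, and every monomial containing some $t_i$ has degree one. Thus
$$Q=Q_0(s)+\textstyle\sum_ic_it_i+a,\qquad Q_0\in\mathbb F[s],\quad c_i\in\mathbb F,\quad a\in\mathbb K.$$
The element $Q-Q_0(s)\in\tilde{\mathcal Q}$ is affine, so its gradient is spanned by those of the $s_i$. Hence all $c_i$ vanish, and $a\in\tilde{\mathcal Q}\cap\mathbb K=\mathbb F$. ∎

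We now use algebras of functions of the state, following the dual viewpoint of Sontag [13]. Let $\mathcal P_0:=\mathbb R[x]$. Given $\mathcal P_k$, let $\mathcal Q_k\subset\mathbb R[x,v]$ be the algebra generated by the partial derivatives

$$\partial_v^a\partial_w^b(P\circ f)\big|_{w=0},\qquad P\in\mathcal P_k, \tag{6}$$

of all orders $a,b\ge0$. Set $\mathcal P_{k+1}:=\mathcal Q_k\cap\mathbb R[x]$, and let $\mathbb F_k$ be the field of fractions of $\mathcal P_k$. The construction is monotone and $\mathcal P_1\subset\mathcal P_0$, so both sequences decrease. Lemma 1 applies to $\mathcal Q_k$, with the field $\mathbb F_{k+1}$.

**Lemma 2.** *The spaces in Definition 3 do not depend on the choice of $W_k$. With $DQ:=\partial_{(x,v)}Q|_{v=0}$, they satisfy*
$$\Omega_k=\operatorname{span}_{\mathbb K}\{\partial_xP:P\in\mathcal P_k\},\qquad \Theta_k=\operatorname{span}_{\mathbb K}\{DQ:Q\in\mathcal Q_k\}.$$
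*In particular, the $\Omega_k$ decrease and are constant for $k\ge n$, and $\Omega_k=\{0\}$ if and only if $\mathcal P_k=\mathbb R$.*

*Proof.* A column $\zeta\in\mathbb K^{n+m}$ annihilates $\Theta_k$ exactly when $W_k(f)[\,\partial_xf\ \ \partial_vf\,]\zeta=0$. If $W'$ is another choice, then $cW'=XW_k$ for a polynomial matrix $X$ and a polynomial $c\ne0$. By (5), $c(f)\neq0$, so $\zeta$ also satisfies the equation with $W'$. By symmetry, both choices give the same $\Theta_k$.

The formula for $\Omega_0$ is clear. Assume it for $\Omega_k$. We may take the rows of $W_k$ to be gradients of elements $P\in\mathcal P_k$, including any prescribed one. The corresponding row of (2) is $\partial_{(x,v)}(P\circ f)$. Up to factorials, its coefficients are the images under $D$ of the generators (6). The product rule now gives the formula for $\Theta_k$, and the quotient rule allows us to replace $\mathcal Q_k$ by $\tilde{\mathcal Q}_k$ in it.

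By Lemma 1, $\Theta_k$ is therefore spanned by the rows $[\,\partial_xP\ \ 0\,]$, $P\in\mathcal P_{k+1}$, and the rows $Ds_i$. The last $m$ entries of the $Ds_i$ form linearly independent rows. This gives the formula for $\Omega_{k+1}$. Finally, $\Omega_k$ determines $\Omega_{k+1}$, so the dimension drops at each step until the sequence becomes constant. ∎

### B. Proof of Theorem 1

Clearly (d) implies (a). We prove that (a) implies (b), that (b) and (c) are equivalent, and that (b) implies (d).

**Step 1: (a) implies (b).** Fix a controller and $M,\varepsilon,R$ as in Definition 2. In this step, "bounded" means bounded uniformly over all $x(0)$ and all $d$ with $\|d\|_M\le\varepsilon$. We claim that $P(x(M-k))$ is bounded for each $P\in\mathcal P_k$ and $0\le k\le M$.

This holds for $k=0$. Assume it for some $k<M$. Let $j=M-k-1$ and $P\in\mathcal P_k$. Since $x(j)$ and $u(j)$ do not depend on $d(j)$, the polynomials

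$$(e,w)\mapsto P\big(f(x(j),u(j)+e,w)\big) \tag{7}$$

are uniformly bounded on $\varepsilon\mathbb B$. Their degrees are bounded, and all norms on a finite-dimensional space are equivalent, so their coefficients are bounded. Up to factorials, these coefficients are the generators (6) evaluated at $(x(j),u(j))$. Sums and products of bounded quantities are bounded. Therefore

$$Q(x(j),u(j))\ \text{ is bounded for each }Q\in\mathcal Q_k,\qquad j=M-k-1. \tag{8}$$

This proves the claim for $k+1$. For $k=M$, the elements of $\mathcal P_M$ are bounded polynomials on $\mathbb R^n$, hence constants. By Lemma 2, $\Omega_M=\{0\}$. Thus (b) holds and $M\ge N$.

**Step 2: (b) is equivalent to (c).** For $\kappa\in\mathbb K^m$, let $g(x,d):=f(x,\kappa(x)+e,w)$, $G_0:=x$, and $G_{j+1}:=g(G_j,d_j)$. For $P\in\mathbb R[x]$, write $P\circ g=\sum_aP_a\,d^a$ with $P_a\in\mathbb K$. Then

$$P\circ G_{j+1}=\sum_a(P_a\circ G_j)\,d_j^{\,a}. \tag{9}$$

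If $P\ne0$, some $P_a$ is nonzero by (5). By induction, no nonzero polynomial vanishes identically on $G_j$. Hence all the $G_j$ are well-defined rational maps.

Assume (b). For $k<N$, choose a family $S_k\subset\tilde{\mathcal Q}_k$ as in Lemma 1. We have $\tilde{\mathcal Q}_{k+1}\subset\tilde{\mathcal Q}_k$, and linear independence is preserved by field extensions. So we can arrange that $S_{N-1}\subset\dots\subset S_0$.

The equations $s(x,v)=0$, $s\in S_k$, are affine in $v$, with a coefficient matrix of full row rank over $\mathbb F_{k+1}$. They have a solution $v=\kappa_k\in\mathbb K^m$ with a common denominator in $\mathcal P_{k+1}$. The vector $\kappa_0$ solves them too. For either solution $\kappa$, we have $s(x,\kappa+\eta)=(\partial_vs)\eta\in\mathbb F_{k+1}[\eta]$. For $P\in\mathcal P_k$, Lemma 1 gives $P\circ f\in\mathcal Q_k[w]\subset\mathbb F_{k+1}[S_k,w]$. Hence

$$P\big(f(x,\kappa+\eta,w)\big)\in\mathbb F_{k+1}[\eta,w]\qquad\text{for }P\in\mathcal P_k,\ \ \kappa\in\{\kappa_k,\kappa_0\}. \tag{10}$$

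Take $\kappa=\kappa_0$. Starting from $\mathbb F_N=\mathbb R$, downward induction with (9) and (10) shows that $P\circ G_{N-k}$ is independent of $x$ for all $P\in\mathbb F_k$. For $k=0$, this says that $G_N$ is independent of $x$. Then so is $G_n$, which proves (c).

Conversely, assume (c). Let $\mathbb L_k$ be the field of all $P\in\mathbb K$ for which $P\circ G_{n-k}$ is independent of $x$. Then $\mathcal P_0\subset\mathbb L_0$. Suppose that $\mathcal P_k\subset\mathbb L_k$ with $k<n$. For $P\in\mathcal P_k$, (9) shows that every $P_a$ lies in $\mathbb L_{k+1}$. Hence $\mathcal Q_k\subset\mathbb L_{k+1}[v-\kappa]$, and substituting $v=\kappa$ gives $\mathcal P_{k+1}\subset\mathbb L_{k+1}$. Thus $\mathcal P_n\subset\mathbb L_n=\mathbb R$, which is (b).

**Step 3: Avoiding the poles.** Assume (b) from now on. We construct finite tuples $\pi_k$ of elements of $\mathcal P_k$, each with a nonzero first entry $c_k$. Start with $\pi_0:=(1,x)$.

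Given $\pi_k$ with $k<N$, (10) shows that $\pi_k(f(x,\kappa_k+\eta,w))$ is polynomial in $(\eta,w)$, with finitely many coefficients in $\mathbb F_{k+1}$. By (5), the polynomial
$$h_k(\eta):=c_k\big(f(x,\kappa_k+\eta,0)\big)\in\mathbb F_{k+1}[\eta]$$
is nonzero. Choose $\xi_k\in\mathbb R^m$ at which its homogeneous part of highest degree takes a nonzero value $\ell_k\in\mathbb F_{k+1}$. Next choose a nonzero $c_{k+1}\in\mathcal P_{k+1}$ such that $c_{k+1}\kappa_k$ is polynomial, and such that the products of $c_{k+1}$ with $1/\ell_k$ and with the above coefficients lie in $\mathcal P_{k+1}$. Let $\pi_{k+1}$ list $c_{k+1}$ and these products. Whenever $c_{k+1}(x)\ne0$, we then have

$$\pi_k\big(f(x,\kappa_k(x)+\eta,w)\big)=\Phi_k(\pi_{k+1}(x),\eta,w), \tag{11}$$

where $\Phi_k(y,\eta,w)$ is a polynomial map divided by $y_1$. The tuple $\pi_N$ is constant.

A *funnel for $\mathcal D$* consists of vectors $\eta_0,\dots,\eta_{N-1}$ and compact sets $Y_k\subset\{y:y_1\ne0\}$, with $\pi_N\in Y_N$, such that the sets $Z_k:=\pi_k^{-1}(Y_k)$ satisfy

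$$f(x,\kappa_k(x)+\eta_k+e,w)\in Z_k\qquad\text{for }x\in Z_{k+1},\ d\in\mathcal D,\ 0\le k<N. \tag{12}$$

Note that $Z_N=\mathbb R^n$ and that $Z_0$ is bounded. We need two funnels.

*(i) For every $\Delta>0$ there is a funnel for $\{|e|\le\Delta,\ |w|\le\varepsilon\}$, for some $\varepsilon>0$.*

Start with $Y_N=\{\pi_N\}$, and suppose that $Y_{k+1}$ has been chosen. On $Z_{k+1}$, the function $1/\ell_k$ and all the coefficients in (11) are bounded. Hence, as $t\to\infty$,
$$h_k(t\xi_k+e)=t^{\deg h_k}\big(\ell_k(x)+O(1/t)\big),$$
uniformly in $x\in Z_{k+1}$ and $|e|\le\Delta$. Take $\eta_k=t\xi_k$ with $t$ large. Then $|c_k(x^+)|$ is bounded away from zero when $w=0$. Since the coefficients are bounded, this remains true for $|w|\le\varepsilon$ if $\varepsilon$ is small. The values $\pi_k(x^+)$ are also bounded. Let $Y_k$ be the closure of the set of these values.

By (12), the controller $u(j)=\kappa_k(x(j))+\eta_k$, with $k=N-1-j$, gives $x(N)\in Z_0$. Together with Step 1, this proves that the least horizon in (a) is $N$.

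*(ii) For every $\rho>0$ there is a funnel for $\varepsilon_1\mathbb B$, for some $\varepsilon_1>0$, with $Z_0\subset\rho\mathbb B$.*

For $x(0)=0$ and $w=0$, the product $\prod_{j=0}^Nc_{N-j}(x(j))$ is a polynomial in $v(0),\dots,v(N-1)$. By (i), it is not identically zero. It is therefore nonzero at some input sequence $v^*$ so small that the resulting trajectory $x^*$ satisfies $|x^*(N)|<\rho$. Set
$$y_k^*:=\pi_k(x^*(N-k)),\qquad \eta_k:=v^*(j)-\kappa_k(x^*(j)),\quad j=N-1-k.$$
Each $y_k^*$ has a nonzero first entry, and $\Phi_k(y_{k+1}^*,\eta_k,0)=y_k^*$. Choose a small closed ball $Y_0$ around $y^*_0$ such that $Z_0\subset\rho\mathbb B$. By continuity of the $\Phi_k$, we can then choose, in turn, small closed balls $Y_1,\dots,Y_N$ around $y_1^*,\dots,y_N^*$, and $\varepsilon_1>0$, such that (12) holds.

Each funnel defines a static feedback. At $x$, apply $\kappa_k(x)+\eta_k$, where $k\ge0$ is the least index with $x\in Z_{k+1}$. This feedback is locally bounded, because $Z_{k+1}$ is a closed subset of $\{c_{k+1}\ne0\}$. By (12), it brings every solution with disturbances in $\mathcal D$ to $Z_0$ within $N$ steps.

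**Step 4: A local deadbeat feedback.** We include this standard construction for completeness. Choose $K_0$ such that $A+BK_0$ is nilpotent, and let $V_k:=\ker(A+BK_0)^k$. The map $f_0:=f(\cdot,\cdot,0)$ is a submersion at the origin.

We construct germs of smooth submanifolds $\{0\}=\Gamma_0\subset\dots\subset\Gamma_n$ of $\mathbb R^{n+m}$, with tangent spaces $\{(x,K_0x):x\in V_k\}$, such that $f_0(\Gamma_{k+1})\subset X_k$. Here $X_k$ is the projection of $\Gamma_k$ to $\mathbb R^n$, a submanifold with tangent space $V_k$. Given $\Gamma_k$, the submanifold $f_0^{-1}(X_k)$ contains $\Gamma_k$. Its tangent space $\{(x,v):Ax+Bv\in V_k\}$ contains the one prescribed for $\Gamma_{k+1}$. Take a chart of $f_0^{-1}(X_k)$ in which $\Gamma_k$ is linear, and let $\Gamma_{k+1}$ be the linear subspace with the prescribed tangent space.

Then $\Gamma_n$ is the graph of a smooth local feedback $\mu^0$ with $\mu^0(0)=0$, which maps each $X_{k+1}$ into $X_k$. The nominal $n$-step map therefore vanishes near the origin. By local Lipschitz continuity, there are $L\ge1$ and $\rho'>0$ such that, under $\mu^0$,

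$$|x(j)|\le L(|x(0)|+\|d\|_j)\quad(j\le n),\qquad |x(n)|\le L\|d\|_n, \tag{13}$$

whenever $|x(0)|\le\rho'$ and $\|d\|_n\le\rho'$. Let $\rho:=\rho'/(2L)$. By (13) and induction, solutions that start in $\rho\mathbb B$ and have disturbances in $\rho\mathbb B$ stay in $\rho'\mathbb B$. Let $U$ be the set of all points on these solutions. Then $\rho\mathbb B\subset U\subset\rho'\mathbb B$, and $U$ is invariant for such disturbances.

**Step 5: (b) implies (d).** Let $\mu^1$ be the feedback of funnel (ii), with $\varepsilon_1\le\rho$. Let $\mu'$ equal $\mu^0$ on $U$ and $\mu^1$ elsewhere. Under $\mu'$, every solution with disturbances in $\varepsilon_1\mathbb B$ lies in $U$ from time $N$ on.

Let $\mu^2$ be the feedback of funnel (i), and let $Z_0$ be its final set. Let $U'$ be the set of all points on solutions under $\mu'$ that start in $U\cup Z_0$ and have disturbances in $\varepsilon_1\mathbb B$. This set is invariant for such solutions. It is bounded because $\mu'$ is locally bounded. Define $\mu:=\mu'$ on $U'$ and $\mu:=\mu^2$ elsewhere.

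Consider a solution under $\mu$ with $|e|\le\Delta$ and $|w|\le\varepsilon$. Among any $N+1$ consecutive states, one lies in $U'$. So there is a constant $C$ with $|x(j)|\le C$ for all $j\ge N$.

Let $j\ge3n$. If $\|d\|_j>\varepsilon_1$, then $|x(j)|\le(C/\varepsilon_1)\|d\|_j$. Otherwise, the solution lies in $U'$ from time $N$ to time $j$, and in $U$ from time $2N$ to time $j$. Then (13), applied at time $j-n$, gives $|x(j)|\le L\|d\|_j$.

Let $j<3n$. Local boundedness gives $|x(j)|\le b(|x(0)|)$ for a finite nondecreasing function $b$. If $|x(0)|\le\rho$, then separating the same two cases gives
$$|x(j)|\le\max\big\{L(|x(0)|+\|d\|_j),\ (b(\rho)/\varepsilon_1)\|d\|_j\big\}.$$
Choose $\alpha\in\mathcal K_\infty$ with $\alpha(s)\ge2Ls$ for all $s$, and $\alpha(s)\ge b(s)$ for $s\ge\rho$. Then Definition 1 holds with horizon $3n$ and $\gamma(r)=\max\{2L,\,C/\varepsilon_1,\,b(\rho)/\varepsilon_1\}\,r$. ∎

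### C. Proof of Proposition 1

For each history $(x(0),d(0),\dots,d(j-1))$, let $\theta_j$ be the probability, over the remaining disturbances, that $|x(M)|\le R$. We claim that for each $P\in\mathcal P_k$ and $\delta>0$ there is $C$, independent of the controller and the history, such that $\theta_{M-k}\ge\delta$ implies $|P(x(M-k))|\le C$. This is clear for $k=0$.

Assume the claim for $k<M$, and let $j=M-k-1$. If $\theta_j\ge\delta$, then $\theta_{j+1}\ge\delta/2$ with probability at least $\delta/2$ over $d(j)$. So the polynomial (7) is bounded by a fixed constant on an event of probability at least $\delta/2$.

Polynomials of bounded degree with this property have bounded coefficients. Otherwise, a normalized sequence of them would converge to a nonzero polynomial that vanishes on the upper limit of these events. That set has probability at least $\delta/2$, which is impossible for a law with a density. As in Step 1, the claim follows for $k+1$. Finally, Lemma 2 provides a nonconstant $P\in\mathcal P_M$. ∎

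### D. Proof of Theorem 2

The algebra $\mathcal P_{N-1}$ contains a nonconstant $P$. By (5), the element $P(f(x,v,0))$ of $\mathcal Q_{N-1}$ is nonconstant. Since $\mathbb F_N=\mathbb R$ and $m=1$, Lemma 1 gives
$$\mathcal Q_{N-1}=\mathbb R[v-\kappa(x)]$$
for a polynomial $\kappa$, which we normalize by $\kappa(0)=0$. By Lemma 2, $[\,-\partial_x\kappa\ \ 1\,]$ spans $\Theta_{N-1}$, and this determines $\kappa$.

In Step 2 above, we may take $S_k=\{v-\kappa\}$ for every $k$. So the polynomial map $G_N$ is independent of $x$. Linearizing gives $\bar A^N=0$, where $\bar A:=A+B\,\partial_x\kappa(0)$. The single-input pair $(\bar A,B)$ is controllable, so $\bar A^{n-1}B\ne0$. Hence $N=n$.

The maps $G_0,\dots,G_n$ are continuous and vanish at the origin. For $j\ge n$, the state $x(j)$ is the value of $G_n$ at the last $n$ disturbances. This proves (a). Item (b) is (8) with $M=n$ and $k=n-1$.

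For (c), let $\Psi(e_0,\dots,e_{n-1})$ be the value of $G_n$ when $w=0$. Its Jacobian at the origin is $[\,\bar A^{n-1}B\ \cdots\ B\,]$, which is invertible. Moreover,
$$g\big(\Psi(e_0,\dots,e_{n-1}),(e_n,0)\big)=\Psi(e_1,\dots,e_n).$$
In the local coordinates $\Psi^{-1}$, the plant with $v=\kappa(x)+e$ is therefore a linear shift register. ∎

### E. Proof of Theorem 3

We use the following theorem of Blondel, Bournez, Koiran and Tsitsiklis [14]. Let $F:\mathbb R^r\to\mathbb R^r$ be a continuous piecewise affine map with $F(0)=0$, given by rational data on finitely many polyhedra. It is undecidable whether $F$ is nilpotent, that is, whether $F^T\equiv0$ for some $T$. This holds already for saturated linear maps.

**The plant.** From $F$ we can compute a polynomial $q(y,\zeta,y')$ with rational coefficients such that
$$\exists\zeta:\ q(y,\zeta,y')=0\quad\Longleftrightarrow\quad y\ne0\ \text{ and }\ y'=F(y).$$
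Indeed, an inequality $a\ge0$ is expressed by $a=\zeta_i^2$, the condition $y\neq0$ by $\zeta_0|y|^2=1$, conjunctions by sums of squares, and disjunctions by products.

Encode $a=(y,\zeta)\in\mathbb R^h$ by the *block*
$$(0,0,1,a_1,1,a_2,1,\dots,a_h,1),$$
of length $\ell=2h+3$. In a concatenation of blocks, two consecutive zeros occur only at the start of a block. A *valid pair* is the concatenation of the blocks of $(y,\zeta)$ and $(y',\zeta')$, where $q(y,\zeta,y')=0$. Let $c_0(s_1,\dots,s_{2\ell})$ be the sum of the squares of the equations defining valid pairs. Then $c_0(s)\ge s_1^2$ and $c_0(0)\ne0$.

Let $L:=3\ell-1$ and $c(s):=\prod_{i=0}^{\ell-1}c_0(s_{i+1},\dots,s_{i+2\ell})$. Thus $c(s)=0$ exactly when a valid pair starts at one of the first $\ell$ positions of $s\in\mathbb R^L$. The plant has state $(s,z)\in\mathbb R^{L+1}$ and dynamics

$$s^+=(s_2,\dots,s_L,v_1),\qquad z^+=z+c(s)\,v_2. \tag{14}$$

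Assumption 1 holds because $c(0)\ne0$. Condition (c) of Theorem 1 holds with $\kappa=(0,-z/c(s))$, so $\Omega_n=\{0\}$. We show that (14) admits a controller achieving unrestricted FxT-ISS if and only if $F$ is nilpotent.

**Suppose that $F^T\equiv0$.** The states $s(j)$ are consecutive windows of one real sequence. We claim that $c$ cannot vanish on $H:=T\ell+1$ consecutive windows. Suppose it does, and number their starting positions $1,\dots,H$. Then a valid pair starts at some $i\le\ell$. The window starting at $i+1$ gives another valid pair starting in $[i+1,i+\ell]$. Because of the two leading zeros, it starts at $i+\ell$. Repeating this argument gives valid pairs at $i,i+\ell,\dots,i+T\ell$. They encode nonzero points $y,F(y),\dots,F^T(y)$, a contradiction.

Now let $u_1=0$. Let $u_2=-z/c(s)$ if $c(s)\ne0$, and $u_2=0$ otherwise. Then $z(j)=c(s(t))e_2(t)$, where $t<j$ is the last time with $c(s(t))\ne0$. If there is no such time, then $z(j)=z(0)$. For $j\ge L+H$, the claim gives $t\ge L$, so $s(t)$ and $s(j)$ consist of past values of $e_1$. This proves unrestricted FxT-ISS with horizon $L+H$.

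**Suppose that $F$ is not nilpotent.** Fix any controller and any $M$. Encoding a long nonzero orbit gives a word $\omega$, of length at least $M+L$, in which any two consecutive blocks form a valid pair. Then $c$ vanishes on every subword of $\omega$ of length $L$. No valid pair starts at positions $2,\dots,\ell$, so there is $\delta>0$ with

$$c(t,\omega_2,\dots,\omega_L)\ge\delta t^2\qquad\text{for all }t\in\mathbb R. \tag{15}$$

Consider the solutions with $s(0)=(\omega_1,\dots,\omega_L)$ and $z(0)=i$, for $i=1,2,\dots$. We choose their disturbances successively for $j=0,\dots,M-1$. At time $j$, pass to a subsequence in $i$ along which $u_1(j)$ is either bounded or tends to infinity in absolute value.

- In the unbounded case, call $j$ an *escape time* and set $e_1(j)=0$.
- In the bounded case, choose $e_1(j)$ so that $v_1(j)=\omega_{1+j-j_0}$, where $j_0$ is the latest escape time. If there has been none, make $v_1(j)=\omega_{L+1+j}$.

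In both cases, choose $e_2(j)\in\{-1,1\}$ so that $|z(j+1)|\ge c(s(j))$. Along the final subsequence, $\|d\|_M$ is bounded.

If there is no escape time, then $c(s(j))=0$ throughout, and $z(M)=i$. Otherwise, let $j_0$ be the last escape time. If $M\le j_0+L$, then $v_1(j_0)$ is an entry of $s(M)$. If $M>j_0+L$, then $s(j_0+L)=(v_1(j_0),\omega_2,\dots,\omega_L)$, and all later windows are subwords of $\omega$. By (15),
$$|z(M)|=|z(j_0+L+1)|\ge\delta\,v_1(j_0)^2.$$
In every case, $|x(M)|\to\infty$ while $\|d\|_M$ stays bounded. So the controller does not achieve unrestricted FxT-ISS with horizon $M$. ∎

### F. Proof of Theorem 4

The recursion is monotone and $E_1\subset E_0$. Hence $E_k$ and $H_k$ decrease, and $E_k$ is constant for $k\ge n$. Clearly (c) implies (a).

**(a) implies (b).** The argument is related to Hörmander's treatment of complete polynomials [15]. Suppose that $x(M)$ is bounded whenever $|e|,|w|,|\nu|\le\varepsilon$ at all times. We claim that, for $\lambda\in E_k$ and $k\le M$, the value $\lambda x(M-k)$ is bounded over all solutions with $|e|,|w|,|\nu|\le2^{-k}\varepsilon$. This holds for $k=0$.

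Assume the claim for $k<M$. Let $j=M-k-1$ and $\varepsilon'=2^{-k-1}\varepsilon$, and take a solution whose three disturbances are bounded by $\varepsilon'$. Given $|\xi|,|\eta|\le\varepsilon'$, modify it as follows. Add $\xi$ to $w(j-1)$, or to $x(0)$ if $j=0$. Subtract $\xi$ from $\nu(j)$, and set $e(j)=\eta$ and $w(j)=0$. The measurements up to time $j$ do not change, so neither does $u(j)$. By the induction hypothesis, the polynomials
$$(\xi,\eta)\mapsto\lambda f(x(j)+\xi,u(j)+\eta),\qquad\lambda\in E_k,$$
are uniformly bounded on $\varepsilon'\mathbb B\times\varepsilon'\mathbb B$ for each $\lambda$. Their coefficients are therefore bounded.

Let $\mathcal Q$ be the algebra generated by the partial derivatives of all orders of the $\lambda f$, $\lambda\in E_k$. Each element of $\mathcal Q$ is then bounded at $(x(j),u(j))$. Apply Lemma 1 with $(x,v)$ in the role of $v$, and with no remaining variables. It shows that $\mathcal Q$ is generated by real linear forms. By the chain rule, $H_k$ lies in the span of their gradients. So every linear form whose gradient is in $H_k$ belongs to $\mathcal Q$. This proves the claim for $k+1$. For $k=M$ it gives $E_M=\{0\}$, which proves (b) and the lower bound on the horizon.

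**(b) implies (c).** We construct $K$ as in linear deadbeat design [6], [8]. The resulting loop is linearly triangularizable, like the maps with strongly nilpotent Jacobian in [16].

Let $M$ be the least index with $E_M=\{0\}$, and let $\bar H_k$ be the projection of $H_k$ onto its last $m$ entries. Choose a basis of $\bar H_{M-1}$, and extend it successively to bases of $\bar H_{M-2},\dots,\bar H_0$. When a row $\beta_i$ is added at level $k$, choose $\lambda_i$ with $[\,\lambda_i\ \ \beta_i\,]\in H_k$. The $\beta_i$ are independent, so there is $K$ with $\beta_iK=-\lambda_i$ for all $i$.

If $[\,\lambda\ \ \beta\,]\in H_k$, write $\beta=\sum_ia_i\beta_i$ in the basis of $\bar H_k$. Then
$$[\,\lambda+\beta K\ \ \ 0\,]=[\,\lambda\ \ \beta\,]-\textstyle\sum_ia_i[\,\lambda_i\ \ \beta_i\,]\in H_k,$$
so $\lambda+\beta K\in E_{k+1}$. Consequently, for each $\lambda\in E_k$, the $x$-gradient of $\lambda f(x,Kx+K\nu+e)$ always lies in $E_{k+1}$.

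Consider two solutions under $u=Ky$ with the same disturbances. If $E_{k+1}$ annihilates their difference at time $j$, then the mean value theorem shows that $E_k$ annihilates it at time $j+1$. Since $E_M=\{0\}$ and $E_0=\mathbb R^{1\times n}$, the solutions coincide at time $M$. Thus the $M$-step map is independent of the initial state. All transition maps are continuous and vanish at the origin, so Definition 1 holds with horizon $M$ and no restriction on the disturbances. ∎

## VI. CONCLUSIONS

For polynomial plants with a controllable linearization and exact state measurements, a finite rank test decides whether any controller achieves FxT-ISS under actuator errors with a known bound and small process disturbances. With one input, the same test decides unrestricted FxT-ISS and returns a time-optimal polynomial feedback. With two inputs, the unrestricted problem is undecidable. With additive noise in every channel, linear feedback is as capable as any controller. We have not determined when the multi-input feedback of Theorem 1(d) can be chosen continuous, and we have not treated partial state measurements.
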